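\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{mdresult}{Result}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gnp}{\mathbb{G}(n,p)}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}

\title{Degree Stability of Parallel Greedy Matching by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the parallel greedy matching process, all unmatched vertices simultaneously pick a uniformly random unmatched neighbour, pairs that pick each other are matched, and this step is repeated. A recent theorem of Vishvajeet N and Sridhara concerns the process on $\gnp$ with $p=c\log^{1+\epsilon}n/n$, for fixed $\epsilon>0$ and a large constant $c$: with high probability, all residual degrees remain $\Omega(pn)$ for $\Omega(pn)$ rounds. Their argument combines a structural analysis of the random graph with two levels of martingale concentration. We give an elementary proof, about a page long.

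\medskip

The proof is a union bound over the ways in which a vertex can be the first to lose more than half of its neighbours, and it applies to every graph. If a graph has $n$ vertices and minimum degree $\delta$, then with probability at least $1-n2^{-\delta/4}$, every vertex still has at least half of its neighbours unmatched after $\lfloor\delta/64\rfloor$ rounds. The same count extends the theorem for $\gnp$ to all $p\ge(1+\eta)\log n/n$, with constants depending on the fixed $\eta>0$.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

Greedy rules are a basic way to build large matchings, and their behaviour on random graphs has been studied since the work of Karp and Sipser~\cite{KS81}. In a network without central control, it is natural to let all vertices apply such a rule at the same time. Many edges then enter the matching in each step, and the events involved are dependent.

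\smallskip

This paper is about one of the simplest rules of this kind. In every round, each unmatched vertex sends a proposal to one of its unmatched neighbours, chosen uniformly at random, and an edge joins the matching when proposals cross it in both directions. The process makes steady progress as long as the unmatched vertices have neighbours left, so one wants to know how long their degrees stay large.

\smallskip

Vishvajeet N and Sridhara~\cite{NS26} studied this question on the Erd\H{o}s--R\'enyi graph $\gnp$ with $p=cd_0/n$, where $d_0=\log^{1+\epsilon}n$, $\epsilon>0$ is fixed, and $c$ is a sufficiently large constant. Their main theorem~\cite[Theorem~1]{NS26} states that, for some constants $\alpha,\beta>0$, with high probability no unmatched vertex has fewer than $\beta d_0$ unmatched neighbours at any time in the first $\alpha d_0$ rounds. They call this property \emph{$\beta$-stability}. We give a short proof that uses nothing about the graph except its minimum degree.

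\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]
\begin{mdresult}[Informal]
Run the process for $\lfloor\delta/64\rfloor$ rounds on any graph with $n$ vertices and minimum degree $\delta$. With probability at least $1-n2^{-\delta/4}$, no vertex loses more than half of its neighbours. In particular, the theorem of~\cite{NS26} holds for all fixed $\epsilon,c>0$, with $\alpha=c/128$ and $\beta=c/4$.
\end{mdresult}
\end{mdframed}

The precise statements are Theorems~\ref{thm:general} and~\ref{thm:persistence}. Corollary~\ref{cor:densities} covers all densities $p\ge(1+\eta)\log n/n$ for fixed $\eta>0$, and Theorem~\ref{thm:matching} recovers the bound of~\cite[Theorem~2]{NS26} on the size of the matching. No result of~\cite{NS26} is used in the proofs.

\subsection{Proof Overview}

For this overview, let the graph be $d$-regular with $d=4k$, and run the process for $T$ rounds.

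\paragraph{Looking at the first failure.}
Suppose that some vertex loses more than half of its neighbours, and let $v$ be a first vertex to do so. Up to and including that round, every proposal is chosen from at least $d/2$ options. A matching edge covers at most two neighbours of $v$, so at least $k$ matching edges meet the neighbourhood of $v$. From each of $k$ such edges we record \emph{one} endpoint adjacent to $v$, together with the round in which it was matched. We call this record a \emph{witness}.

\paragraph{Why do the dependencies disappear?}
The probability that $k$ given vertices are all matched in one round can be much larger than $(2/d)^k$, because they may be able to pair up among themselves in many ways. In a witness, however, no two vertices are partners. Once we reveal their proposals, they need answers from distinct \emph{other} vertices. These answers are independent, and each arrives with probability at most $2/d$, however the neighbourhoods overlap.

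\paragraph{Counting all rounds at once.}
A witness is specified by the vertex $v$, a set of $k$ of its neighbours, and a round for each of them. The probability of failure is therefore at most
\[
n\cdot 2^{d}\cdot T^{k}\cdot\Bigl(\frac2d\Bigr)^{k}
= n\Bigl(\frac{32T}{d}\Bigr)^{d/4},
\]
which is at most $n2^{-d/4}$ when $T\le d/64$.

\paragraph{What this replaces.}
The argument in~\cite[Sections~5 and~6]{NS26} first shows, by a case analysis of small subgraphs of $\gnp$, that the dependency graph on each neighbourhood is a matching. It then bounds the variance of the degree loss in one round, applies Freedman's inequality to a block-exposure martingale within a round, and applies it again to a stopped martingale across rounds. The count above takes the place of all these steps. The only other ingredient is the Chernoff bound for the initial degrees, which both proofs need.

\smallskip

The authors of~\cite{NS26} also ask about other densities, and about the end-game of the process. Corollary~\ref{cor:densities} gives stability for $\Omega(pn)$ rounds whenever $p\ge(1+\eta)\log n/n$ with $\eta>0$ fixed. We do not address the end-game.

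\subsection{Related Work}

A single round of the process is the rendezvous, or handshake, algorithm of M\'etivier, Saheb and Zemmari~\cite{MSZ03}. It was studied further by Dietzfelbinger and Tamaki~\cite{DT05}, and on random graphs by Zemmari~\cite{Zem08}. The closest work to ours is~\cite{NS26}, which contains the only earlier analysis of the residual degrees that we know of. From that paper we keep the idea of following the process only until a lower bound on the degrees first fails. This device is also standard in the differential equation method~\cite{Wor95}.

\smallskip

Residual degrees have been tracked in other matching processes. Bennett and Dudek~\cite{BD20} give an exposition for sequential random greedy matching in regular graphs of degree much larger than $\log n$. Khoury, Purohit, Schild and Wang~\cite{KPSW25} show that a round of Luby's matching algorithm, on a bipartite regular graph of large degree, roughly halves almost all degrees. Both analyses use martingales, and both concern selection rules different from ours.

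\smallskip

Bounding an upper tail by summing over $k$-tuples of events is a classical technique. It appears in the disjointness lemma of Erd\H{o}s and Tetali~\cite{ET90} and in the tail bounds of Schmidt, Siegel and Srinivasan~\cite{SSS95}. Extracting a witness from a bad run of an algorithm is familiar from, for example, the work of Moser and Tardos~\cite{MT10}. Our contribution is the choice of witness that makes this technique apply here.

\subsection{Organization}

Sections~\ref{sec:process} and~\ref{sec:prelim} define the process and fix notation. The proof of stability occupies Section~\ref{sec:local}, which treats one round, and Section~\ref{sec:global}, which counts witnesses. Section~\ref{sec:matching} deduces the bound on the matching size. The Appendix contains the routine estimate for the initial degrees of $\gnp$.

\section{The Synchronous Greedy Process}\label{sec:process}

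Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $N(v)$ be the neighbourhood of $v$ in $G$. The process maintains a matching $M_t$ and the set $U_t$ of vertices that $M_t$ does not cover. Initially $M_0=\emptyset$ and $U_0=V$. Round $t\ge1$ has two steps.
\begin{enumerate}
\item Each $v\in U_{t-1}$ with $N(v)\cap U_{t-1}\neq\emptyset$ \emph{proposes} to a uniformly random vertex of this set. Given the earlier rounds, these choices are independent.
\item The edges whose endpoints propose to each other are added to $M_{t-1}$ to form $M_t$. Their endpoints are deleted from $U_{t-1}$ to form $U_t$.
\end{enumerate}
Only unmatched vertices propose, and each does so at most once per round, so $M_t$ is indeed a matching. The two endpoints of an edge of $M_t$ are called \emph{partners}.

\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Degrees and history.}
For every $v\in V$, matched or not, let
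\[
\deg_t(v):=|N(v)\cap U_t|.
\]
For $v\in U_t$ this is the degree of $v$ in the residual graph $G[U_t]$. We write $\delta:=\min_v\deg_0(v)$ for the minimum degree of $G$. The \emph{history} $\calH_t$ consists of all proposals made in rounds $1,\dots,t$.

\begin{definition}[Stable round]
Round $t\ge1$ is \emph{stable} if $\deg_{t-1}(v)\ge\frac12\deg_0(v)$ for all $v\in V$.
\end{definition}

Whether round $t$ is stable is determined by $\calH_{t-1}$. In a stable round, every unmatched vertex has at least $\delta/2$ options for its proposal.

\paragraph{Random graphs.}
The graph $\gnp$ has $n$ vertices, and each pair is an edge independently with probability $p$. Logarithms are natural, and \emph{with high probability} means with probability $1-o(1)$ as $n\to\infty$. We use the following standard consequence of the Chernoff bound, proved in Appendix~\ref{app:degrees}. Part~(b) is needed only for the extension to other densities.

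\begin{fact}[Initial degrees]\label{fact:degrees}
Let $G\sim\gnp$.
\begin{enumerate}
\item[(a)] If $pn/\log n\to\infty$, then with high probability all degrees lie in $[pn/2,\,2pn]$.
\item[(b)] For every fixed $\eta>0$ there is $\gamma\in(0,1)$ such that, if $pn\ge(1+\eta)\log n$, then with high probability all degrees lie in $[\gamma pn,\,4pn]$.
\end{enumerate}
\end{fact}

\section{One Round: A Prescribed Set is Rarely Matched}\label{sec:local}

Until Section~\ref{sec:together}, $G$ is a fixed graph with $\delta\ge1$, and only the proposals are random.

\begin{definition}[Outward matching event]
For $t\ge1$ and a nonempty set $W\subseteq V$, let $A_t(W)$ be the event that round $t$ is stable and every vertex of $W$ becomes matched in round $t$, to a partner outside $W$. Let $A_t(\emptyset)$ be the certain event.
\end{definition}

\begin{lemma}[One-round bound]\label{lem:round}
For every $t\ge1$ and every $W\subseteq V$,
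\[
\Pr\bigl(A_t(W)\mid\calH_{t-1}\bigr)\le(2/\delta)^{|W|}.
\]
\end{lemma}

\begin{proof}
Assume $W\ne\emptyset$, and fix a history for which round $t$ is stable and $W\subseteq U_{t-1}$; for other histories the probability is zero. Condition also on the proposals of the vertices of $W$ in round $t$. The event $A_t(W)$ is impossible unless these proposals go to $|W|$ distinct vertices outside $W$. If they do, it requires each of these $|W|$ vertices to propose to one specified vertex. Since they lie outside $W$, their proposals are still independent, and each is uniform over at least $\delta/2$ options.
\end{proof}

\section{Controlling Degree Evolution via Witnesses}\label{sec:global}

We now fix an integer $T\ge1$ and treat the first $T$ rounds together.

\subsection{Every Failure Has a Witness}

\begin{definition}[Witness]
For $v\in V$, let $k_v:=\lceil\deg_0(v)/4\rceil$. A \emph{witness for $v$} is a sequence $(W_1,\dots,W_T)$ of pairwise disjoint, possibly empty, subsets of $N(v)$ of total size $k_v$. The witness \emph{occurs} if all the events $A_1(W_1),\dots,A_T(W_T)$ hold.
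\end{definition}

\begin{lemma}[Witness for the first failure]\label{lem:witness}
If $\deg_t(v)<\frac12\deg_0(v)$ for some $t\le T$ and $v\in V$, then a witness for some vertex occurs.
\end{lemma}

\begin{proof}
Let $\tau$ be the least such $t$, and take $v$ with $\deg_\tau(v)<\frac12\deg_0(v)$. By minimality, rounds $1,\dots,\tau$ are stable. The matching $M_\tau$ covers more than $\deg_0(v)/2$ vertices of $N(v)$, so at least $k_v$ of its edges meet $N(v)$. Take $k_v$ such edges. From each, pick one endpoint in $N(v)$ and put it in $W_t$, where $t\le\tau$ is the round in which the edge was added. Leave $W_t$ empty for $t>\tau$. The picked vertices come from different edges of a matching, so they are distinct and no two are partners. Hence $(W_1,\dots,W_T)$ is a witness for $v$, and it occurs.
\end{proof}

\subsection{Counting Witnesses}

\begin{theorem}[Degree stability in an arbitrary graph]\label{thm:general}
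Let $G$ be a graph with $n$ vertices and minimum degree $\delta$, and let $T$ be an integer with $1\le T\le\delta/32$. With probability at least $1-n(32T/\delta)^{\delta/4}$,
\[
\deg_t(v)\ge\tfrac12\deg_0(v)\qquad\text{for all } t\le T \text{ and all } v\in V.
\]
In particular, if $T\le\delta/64$, this holds with probability at least $1-n2^{-\delta/4}$.
\end{theorem}

\begin{proof}
Fix a witness $(W_1,\dots,W_T)$ for a vertex $v$. The events $A_s(W_s)$ with $s<t$ are determined by $\calH_{t-1}$. So, by Lemma~\ref{lem:round} and the chain rule, the witness occurs with probability at most
\[
\prod_{t=1}^T(2/\delta)^{|W_t|}=(2/\delta)^{k_v}.
\]
A witness for $v$ is specified by a set of $k_v$ neighbours of $v$ and a round for each of them. There are thus at most $2^{\deg_0(v)}T^{k_v}\le(16T)^{k_v}$ witnesses for $v$. By Lemma~\ref{lem:witness} and the union bound, the conclusion fails with probability at most
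\[
\sum_{v\in V}\Bigl(\frac{32T}{\delta}\Bigr)^{k_v}\le n\Bigl(\frac{32T}{\delta}\Bigr)^{\delta/4},
\]
where we used $32T\le\delta$ and $k_v\ge\delta/4$.
\end{proof}

\subsection{Conclusion: \texorpdfstring{$\beta$}{beta}-stability Holds in Random Graphs}\label{sec:together}

The main theorem of~\cite{NS26} follows, with explicit constants and for every $c>0$.

\begin{theorem}[Persistence of $\beta$-stability]\label{thm:persistence}
Fix $\epsilon>0$ and $c>0$. Let $d_0:=\log^{1+\epsilon}n$ and $G\sim\gnp$ with $p=cd_0/n$. Set $\alpha:=c/128$ and $\beta:=c/4$. With probability $1-o(1)$, for all rounds $t\le\alpha d_0$ and all $v\in U_t$,
\[
\deg_t(v)\ge\tfrac12\deg_0(v)\ge\beta d_0 .
\]
\end{theorem}

\begin{proof}
By Fact~\ref{fact:degrees}(a), with high probability $\delta\ge cd_0/2=2\beta d_0$. Fix such a graph and let $T:=\lfloor\alpha d_0\rfloor$, so that $1\le T\le\delta/64$ for large $n$. By Theorem~\ref{thm:general}, the conclusion fails with probability at most $n2^{-cd_0/8}$. This is $o(1)$, because $d_0/\log n\to\infty$.
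\end{proof}

\begin{remark}
In~\cite[Section~6]{NS26}, a tail bound of $\exp(-\Theta(\log^\epsilon n))$ is applied to a single vertex, the first to violate $\beta$-stability. That step appears to need further justification. The identity of this vertex depends on later rounds, and for $\epsilon<1$ the bound is too weak to be summed over $n$ fixed vertices. The issue does not arise above, where we sum over all vertices.
\end{remark}

Shortening the time interval by a constant factor gives stability at other densities as well.

\begin{corollary}[Other densities]\label{cor:densities}
For every fixed $\eta>0$ there are constants $a,b>0$ with the following property. If $(1+\eta)\log n/n\le p\le1$ and $G\sim\gnp$, then with probability $1-o(1)$,
\[
\deg_t(v)\ge\tfrac12\deg_0(v)\ge b\,pn\qquad\text{for all } t\le a\,pn \text{ and all } v\in V.
\]
\end{corollary}

\begin{proof}
Take $\gamma$ from Fact~\ref{fact:degrees}(b), and set $a:=\gamma e^{-8/\gamma}/32$, $b:=\gamma/2$ and $T:=\lfloor a\,pn\rfloor$. With high probability $\delta\ge\gamma pn$, and then $32T/\delta\le e^{-8/\gamma}$. For such a graph and large $n$, Theorem~\ref{thm:general} bounds the failure probability by $ne^{-2\delta/\gamma}\le ne^{-2pn}\le1/n$.
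\end{proof}

The factor $1+\eta$ cannot be replaced by a positive constant below $1$. At such densities $\gnp$ has isolated vertices with high probability (see~\cite{FK15}), so the bound $b\,pn$ fails already at $t=0$.

\section{Large Matchings from Stability}\label{sec:matching}

For completeness we also derive the bound on the matching size. As observed in~\cite[Section~7]{NS26}, the number of unmatched vertices decays geometrically in expectation while none of them is isolated. We control the fluctuations with one second-moment estimate.

\begin{proposition}[Geometric decay]\label{prop:decay}
Let $G$ be a graph on $n$ vertices with all degrees at most $\Delta$, where $\Delta\ge1$, and let $T\ge1$ be an integer. Let $\calP$ be the event that none of $G[U_0],\dots,G[U_{T-1}]$ has an isolated vertex. With probability at least $\Pr(\calP)-n^{-1/3}$,
\[
|U_T|\le ne^{-T/\Delta}+2n^{2/3}.
\]
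\end{proposition}

\begin{proof}
Let $Y_t:=|M_t|-|M_{t-1}|$ and $q:=1-1/\Delta$, and define
\[
\mu_t:=\E[Y_t\mid\calH_{t-1}],\qquad \xi_t:=Y_t-\mu_t,\qquad S:=\sum_{t=1}^Tq^{T-t}\xi_t .
\]
On $\calP$, for $1\le t\le T$,
\[
2\mu_t=\sum_{u\in U_{t-1}}\ \sum_{w\in N(u)\cap U_{t-1}}\frac{1}{\deg_{t-1}(u)\deg_{t-1}(w)}\ge\frac{|U_{t-1}|}{\Delta},
\]
and so $|U_t|=|U_{t-1}|-2Y_t\le q|U_{t-1}|-2\xi_t$. Iterating gives $|U_T|\le ne^{-T/\Delta}-2S$ on $\calP$.

\smallskip

We bound $S$ without conditioning on $\calP$. Given $\calH_{t-1}$, the variable $Y_t$ is a sum of indicators, one for each edge of $G[U_{t-1}]$. The indicators of disjoint edges are independent, and those of distinct edges sharing a vertex cannot both equal $1$. All covariances between distinct indicators are therefore nonpositive, so $\E[\xi_t^2\mid\calH_{t-1}]\le\mu_t$. Moreover $\E[\xi_s\xi_t]=0$ for $s<t$, since $\E[\xi_t\mid\calH_{t-1}]=0$. Hence
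\[
\E[S^2]\le\sum_{t=1}^T\E[\mu_t]=\E|M_T|\le n/2 .
\]
Markov's inequality gives $\Pr(|S|\ge n^{2/3})\le n^{-1/3}$, and the proposition follows.
\end{proof}

\begin{theorem}[Linear-size matching]\label{thm:matching}
Under the assumptions of Theorem~\ref{thm:persistence}, let $T:=\lfloor\alpha d_0\rfloor$. With probability $1-o(1)$,
\[
|M_T|\ge\frac n2\Bigl(1-e^{-\alpha/(2c)}-o(1)\Bigr).
\]
Under the assumptions of Corollary~\ref{cor:densities}, the same holds for $T:=\lfloor a\,pn\rfloor$, with $a/4$ in place of $\alpha/(2c)$.
\end{theorem}

\begin{proof}
By Fact~\ref{fact:degrees}, with high probability all degrees are at most $\Delta$, where $\Delta:=2cd_0$ in the first case and $\Delta:=4pn$ in the second. By Theorem~\ref{thm:persistence} or Corollary~\ref{cor:densities}, the event $\calP$ holds with high probability. Apply Proposition~\ref{prop:decay} to each graph with degrees at most $\Delta$, average over $G$, and use $|M_T|=(n-|U_T|)/2$.
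\end{proof}

\appendix
\part*{Appendix}

\section{Initial Degrees in \texorpdfstring{$\gnp$}{G(n,p)}}\label{app:degrees}

\begin{proof}[Proof of Fact~\ref{fact:degrees}]
The degree $X$ of a fixed vertex is binomial with parameters $n-1$ and $p$. For $s>0$,
\[
\E[s^X]=\bigl(1+(s-1)p\bigr)^{n-1}\le e^{1+(s-1)pn}.
\]
Let $h(s):=s\log s-s+1$. Markov's inequality applied to $s^X$ gives
\[
\Pr(X\le s\,pn)\le e^{1-h(s)pn}\quad(0<s<1),
\qquad
\Pr(X\ge s\,pn)\le e^{1-h(s)pn}\quad(s>1).
\]
For (a), take $s=1/2$ and $s=2$, and note that $h$ is positive at both points. For (b), since $h(s)\to1$ as $s\to0$, we can choose $\gamma\in(0,1)$ with $(1+\eta)h(\gamma)>1$. Take $s=\gamma$ and $s=4$, and note that $h(4)>2$. In each case both tails are $o(1/n)$, and a union bound over the $n$ vertices completes the proof.
\end{proof}

\end{document}
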